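# How Much Randomization Do Attributable Contrasts Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrasts of attributable effects can be interval estimated under arbitrary interference, but existing guarantees concern particular contrasts and designs. We ask which experiments admit any estimable comparison of exposed and unexposed units, and how short its interval can be. We show that complete randomization is asymptotically the worst experiment for its entropy: any design and network whose exposures are at least as random admit a comparison covered by the same interval. For every experiment, we characterize the shortest interval, up to constants in its width and level, by the margin with which the exposed units can be linearly separated from the rest. This gives sharp rates for networks with hubs. It also shows that a single randomized cutoff suffices for consistent estimation, and for that design we find a finite-sample interval and the exact asymptotic minimax risk.

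## 1 Introduction

When the treatment of one unit can change the outcome of any other, a single experiment says little about average treatment effects. Choi (2021) showed that something can still be learned from the randomization alone. A unit's attributable effect is its observed outcome minus its outcome in a uniformity trial, such as one in which nobody is treated. Suppose that outcomes are binary, that $N_1$ of $N$ units are sampled for treatment, and that $N_0=N-N_1$. Then the difference between the mean attributable effects of the two arms lies in

$$\text{observed difference}\ \pm\ z_{1-\alpha}\sqrt{\frac{N}{4N_1N_0}}\tag{1}$$

with asymptotic probability at least $1-2\alpha$.

To study spillovers, that paper compares units by their exposure to the treatment of others, using weights that may depend on the whole assignment. Its guarantees for these contrasts require a network of bounded degree and weakly dependent treatments. The freedom in the weights raises a prior question. Given a design and a definition of exposure, can *any* weighted comparison of exposed and unexposed units be estimated, and how precisely?

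Our main result is that (1) is universal. If the exposure vector carries as much information as a random choice of $N_1$ units out of $N$, and $N_1$ grows faster than $\log N$, then an explicit comparison is covered by (1). Nothing is required of the degrees, the propensities, or the dependence between treatments. The constant cannot be lowered.

Information is sufficient but not necessary, and our second result gives a condition that is both. Place the units in a Euclidean unit ball before the assignment is drawn. Short intervals exist exactly when no placement is likely to leave a wide gap between the exposed and unexposed units.

We then solve two examples. When units list a bounded number of friends, the effective sample size is the smallest number of treatments that would reproduce the observed exposures. When the only randomization is one cutoff in a fixed list, the optimal error has order $1/\log N$, and the hyperbolic secant law takes the place of the normal.

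**Limitations.** Our estimands describe relative effects under the realized assignment. Because the weights are chosen for precision, they may emphasize unusual units, such as those near an exposure threshold. Our explicit comparisons need not balance other features of the assignment, although the characterization in Section 3 allows such constraints. For a general network, the weights may be hard to compute.

### 1.1 Related Work

Attributable effects and their use under interference are due to Rosenbaum (2001, 2007). The closest work is Choi (2021). Choi (2023) proves coverage for sampling without replacement on bounded-degree networks, and a minimax property of a point estimate when the weights are given. Choi (2024) tightens lower bounds on the number of affected units. Recent minimax theory for network experiments treats fixed estimands under an assumed exposure model (Kandiros et al., 2026; Karwa and Airoldi, 2026). Here the estimand is optimized and no exposure model is assumed.

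The idea of choosing an estimand for precision appears in Crump et al. (2009). Our sequential weights combine the overlap weights of Li et al. (2018) with conditional propensities, which Bojinov and Shephard (2019) use to obtain martingales in time series experiments. The entropy bound, and the pilot draw that attains its constant, appear to be new.

**Other related works.** Linial and Shraibman (2009) relate the margin of a sign matrix to its discrepancy through Grothendieck's inequality. Proposition 2 is an analogue for coverage probabilities, and its proof adapts the extrapolation argument of Maurey (1974).

For cutoffs, the constant $\pi/(2\log N)$ is known as the optimal margin of half-intervals (Forster et al., 2003). It is also the complex discrepancy of the greater-than matrix, for which Srinivasan and Yehudayoff (2023) use Hilbert matrix weights. The squared-error case of Proposition 4(b) is the counterpart of those results. We add a finite-sample interval and simultaneous optimality under convex losses. Drucker (2013) and Qiao and Valiant (2019) compare averages of an arbitrary sequence over random adjacent windows, with the larger error $(\log N)^{-1/2}$.

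## 2 Basic Approach

We first define the problem, and then construct a comparison that applies to any sufficiently random experiment.

### 2.1 Defining a Comparison

The assignment $X$ has a known distribution on a finite set. The outcomes are $Y=f(X)\in\{0,1\}^N$, the fixed vector $\theta\in\{0,1\}^N$ holds the outcomes of the uniformity trial, and $A=Y-\theta$. Every pair $(f,\theta)$ is allowed. If $\theta$ is the outcome under full control, it is enough that this assignment never occurs or admits no comparison.

A known function $W=W(X)\in\{0,1\}^N$ labels the exposed units. It may record a unit's own treatment, or whether enough of its friends were treated. It places no restriction on $f$.

A *comparison* is a vector $w$ that is nonnegative on exposed units, nonpositive on unexposed units, and satisfies

$$\sum_{i:W_i=1}w_i=1,\qquad \sum_{i:W_i=0}w_i=-1.$$

The estimand $w^\top A$ is then a difference between two weighted means of attributable effects. The treated-versus-control, weighted and matched estimands of Choi (2021) all have this form.

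A *procedure* uses $(X,Y)$ and auxiliary randomness to return a comparison $w$ and an estimate $\hat\tau$. If it returns no comparison, as must happen when $W$ is constant, we count its error as infinite. The shortest achievable half-width is

$$r_\alpha=\inf\Big\{r:\ \text{some procedure has } P(|\hat\tau-w^\top A|>r)\le2\alpha\text{ for all }f,\theta\Big\}.$$

Our constructions choose $w$ without using $Y$ and set $\hat\tau=w^\top Y$, so their error is $w^\top\theta$.

### 2.2 A Sequential Estimand

Order the units arbitrarily, and let

$$p_i=P(W_i=1\mid W_1,\dots,W_{i-1}),\qquad q_i=p_i(1-p_i),\qquad V_k=\sum_{i\le k}q_i.$$

Given a target $v\ge1$, let $T$ be the largest $k\le N$ with $V_k\le v$. The *sequential comparison* is

$$w_i=1\{i\le T\}\frac{W_i-p_i}{M_{W_i}},\qquad M_1=\sum_{i\le T}W_i(1-p_i),\qquad M_0=\sum_{i\le T}(1-W_i)p_i.\tag{2}$$

It is defined whenever $M_0,M_1>0$.

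**The pilot draw.** The numerators in (2) are martingale differences. However, the normalization centers $\theta$ at a random mean, which may be correlated with them. We fix this mean in advance, for every $\theta$ at once, in two steps.

1. Given $W$, draw labels $I=(I_1,\dots,I_m)$ independently from $\{1,\dots,T\}$ with probabilities $q_i/V_T$. If $V_T=0$, set every label to 1.
2. Repeat the construction of (2), including $T$, using $p_i'=P(W_i=1\mid I,W_1,\dots,W_{i-1})$ in place of $p_i$.

We call the result the *piloted comparison*. The draw is part of the analysis and does not alter the experiment.

Let $P_W$ be the probability mass function of $W$, and let $H=-\log P_W(W)$ be the information in the observed exposures. Its expectation is the entropy of $W$. Under complete randomization with $W=X$, it equals $\log\binom N{N_1}$.

**Proposition 1.** *Fix $\alpha\in(0,1/4)$. Consider a sequence of experiments, and integers $N_1\le N/2$ with $N_1\to\infty$, such that*

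$$P\Big(H\ge(1-\eta)\log\tbinom N{N_1}\Big)\to1\quad\text{for every }\eta>0.\tag{3}$$

*Let $N_0=N-N_1$ and $n=N_1N_0/N$.*

*(a) We have $r_\alpha=O(n^{-1/2})$.*

*(b) Suppose that $N_1/\log N\to\infty$, and let $m=\lceil(n/\log N)^{1/2}\rceil$. There is a choice $v\sim n$, depending only on the laws of $W$, for which the piloted comparison satisfies*

$$\liminf_{N\to\infty}\ \min_{f,\theta}\ P\left(|w^\top Y-w^\top A|\le z_{1-\alpha}\sqrt{\frac N{4N_1N_0}}\right)\ge1-2\alpha$$

*and $\max_i|w_i|\le(1+o_P(1))/n$.*

*(c) If $W$ is a uniform sample of $N_1$ units, then $r_\alpha\ge(1-o(1))\,z_{1-\alpha}\sqrt{N/(4N_1N_0)}$.*

All proofs are in the supplement.

### 2.3 Discussion

In Proposition 1, $N_1$ only calibrates the information and need not be the number of exposed units. For example, if no exposure vector has probability above $e^{-cN}$, for a fixed $c>0$, then an interval of width $O(N^{-1/2})$ exists.

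**A threshold for consistency.** By part (a), $r_\alpha\to0$ whenever $H/\log N\to\infty$ in probability. No fixed multiple of $\log N$ suffices. If exactly $k$ units are sampled, with $k$ fixed, then $H\sim k\log N$. Every comparison then has a weight of at least $1/k$, which forces $r_\alpha\ge1/(2k)$ by (5) and (6) below.

**Number of affected units.** As in Choi (2021), at least $|w^\top A|/\max_i|w_i|$ units have $Y_i\ne\theta_i$. In part (b), this is at least $(1-o_P(1))\,n|w^\top A|$. The multiplier $n$ is within a factor of two of the multiplier $N_1$ obtained there under complete randomization.

**Comparison with other estimands.** Suppose that each outcome happens to depend only on $W_i$, and that $\theta_i$ is the unexposed outcome. Then $A_i=0$ for unexposed units, and $w^\top A$ is a convex average of the effects of exposure on the exposed.

## 3 General Case

We now let procedures choose $w$ from any prescribed set $\mathcal C(X)$ of vectors whose entries sum to zero, and define $r_\alpha$ accordingly. This set may contain all comparisons, or only those with bounded weights, or only those that balance direct treatment. It may also consist of regression contrasts.

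An *embedding* is a list $u=(u_1,\dots,u_N)$ of nonrandom Euclidean vectors of norm at most one, in any dimension. Its *separation* is

$$D_u(X)=\inf_{w\in\mathcal C(X)}\Big\|\sum_iw_iu_i\Big\|,$$

with $\inf\emptyset=\infty$. When $\mathcal C(X)$ is the set of all comparisons, this is the distance between the convex hulls of the exposed and unexposed units. Let

$$\Gamma(\delta)=\sup\{\gamma\ge0:\ P(D_u(X)\ge\gamma)>\delta\text{ for some embedding }u\}.$$

### 3.1 Estimation

**Proposition 2.** *There is an absolute constant $c>0$ such that, for every design, every $\mathcal C$ and every $\alpha\in(0,1/8)$,*

$$c\,\Gamma(8\alpha)\ \le\ r_\alpha\ \le\ \frac{\Gamma(\alpha)}{2\sqrt\alpha}.$$

*Consequently, along a sequence of experiments, $r_\alpha\to0$ for every $\alpha$ if and only if $\sup_uP(D_u(X)\ge\gamma)\to0$ for every $\gamma>0$.*

An embedding can be read as a list of possible pretreatment covariates. Estimation fails exactly when some such list has a nonvanishing chance of being impossible to balance. The lower bound applies to all estimators, including nonlinear ones and those that select the weights after seeing the outcomes.

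### 3.2 Computation

The comparisons of Section 2 require conditional probabilities under the design, but no optimization over $\theta$. The upper bound in Proposition 2 uses the minimax theorem, and we do not claim an efficient algorithm for it. Both examples below have direct constructions.

## 4 Examples

In this section all comparisons are allowed.

### 4.1 Social Networks with Hubs

In the insurance experiment analyzed by Choi (2021), each farmer lists five friends. Such a survey bounds the length of each list, but not the number of lists on which one person appears.

Let the treatments be independent Bernoulli$(\rho)$, with $0<\rho<1$. Let $G_i$ be the indicator vector of the at most $d$ friends listed by unit $i$, and let $W_i=1\{G_i^\top X\ge z_{\min}\}$ for an integer $z_{\min}\ge1$. Define

$$\kappa=\min\Big\{\sum_jx_j:\ x\text{ binary},\ W(x)=W(X)\Big\},\qquad \kappa_\delta=\min\{k:P(\kappa\le k)>\delta\}.$$

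Thus $\kappa$ is the smallest number of treatments that reproduces the observed exposures.

**Proposition 3.** *For $\alpha\in(0,1/8)$, there is a constant $C=C(d,\rho,\alpha)$ such that every such network with $\kappa_\alpha\ge C$ satisfies*

$$\frac{c}{\sqrt{d\,\kappa_{8\alpha}}}\ \le\ r_\alpha\ \le\ \frac C{\sqrt{\kappa_\alpha}}.$$

To illustrate, let $\rho=1/2$ and $z_{\min}=2$. Half of the units list one hub and half list another. Each also lists two friends whom nobody else lists. All units then belong to one propensity class, so weighting by class gives the plain difference in means.

This difference cannot be estimated consistently. Take $Y\equiv0$ and let $\theta$ indicate either half of the units. The two choices give the same data, but whenever exactly one hub is treated they give estimands near $1/2$ and $-1/2$. Nevertheless $r_\alpha\asymp N^{-1/2}$, since $\kappa$ is at least the number of exposed units. Here one could stratify by hub, and the proof finds a suitable conditioning for any network.

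### 4.2 A Single Randomized Cutoff

Let $J$ be uniform on $\{1,\dots,N-1\}$ and let $W_i=1\{i\le J\}$. The units might be applicants in a fixed order of priority. They might also be time periods, listed backwards, with a policy introduced at a random date. In the latter case, if the policy is not anticipated, then $w^\top A$ is a weighted average of its attributable effects, under arbitrary trends and carryover.

Here $H=\log(N-1)$, so Proposition 1 does not apply. The design has less information than the random choice of one treated unit, for which consistent estimation is impossible.

**Setup.** Let $g(b)=1/(\pi\cosh b)$ be the hyperbolic secant density. Split the line into consecutive intervals $K_1,\dots,K_{N-1}$ of equal probability under $g$. Choose an interior point of a shortest interval, and reflect it successively across the interval boundaries in both directions. The intervals get longer away from the center, so this gives points $a_j\in K_j$. Each boundary is the midpoint of the two adjacent points.

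Given $J$, draw $B$ from $g$ restricted to $K_J$. Unconditionally, $B$ has density $g$. Set $\lambda_0=\lambda_N=0$ and

$$\lambda_j=\log\coth\frac{|a_j-B|}2\quad(0<j<N),\qquad w_i=\frac{\lambda_i-\lambda_{i-1}}{\lambda_J}.\tag{4}$$

Since $a_J$ is the point nearest to $B$, the sequence $\lambda_j$ rises until $j=J$ and then falls. Hence $w$ is a comparison.

**Proposition 4.** *In the cutoff design the following hold.*

*(a) For every $N\ge2$, $\alpha\in(0,1/2)$ and $(f,\theta)$, the comparison (4) satisfies*

$$P\left(|w^\top Y-w^\top A|\le\frac{\log\cot(\pi\alpha/2)}{\lambda_J}\right)\ge1-2\alpha.$$

*Moreover, $P(\lambda_J<\log N-y)\le18e^{-y}$ for $0\le y\le\log N$.*

*(b) For every even convex loss $\ell\ge0$ of at most polynomial growth,*

$$\lim_{N\to\infty}\ \inf_{\text{procedures}}\ \max_{f,\theta}\ E\,\ell\big((\hat\tau-w^\top A)\log N\big)=E\,\ell(B).$$

*The comparison (4) attains the limit for all such losses.*

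*(c) For fixed $\alpha\in(0,1/8)$, we have $r_\alpha\asymp1/\log N$.*

*The lower bounds in (b) and (c) hold for every distribution of the cutoff.*

The rate is slow. At the 95% level the half-width is about $3.24/\log N$, or 0.23 for a million units. Part (c) shows that the slow rate belongs to the design and cannot be removed by a better analysis.

## 5 Conclusions

Under arbitrary interference, an experiment admits an estimable comparison exactly when its exposures cannot be separated by a fixed margin with nonvanishing probability. Information of larger order than $\log N$ guarantees this. For a given amount of information in that range, complete randomization requires the widest interval.

## Supplemental Material

## A Proofs

For a real random variable $Z$, let $Q(Z;r)=\sup_aP(|Z-a|\le r)$. Adding an independent variable to $Z$ cannot increase $Q$.

Our lower bounds take $f\equiv0$ and draw $\theta$ from a prior, independently of the experiment. Then $(w,\hat\tau)$ is independent of $\theta$, and the error is $\hat\tau+w^\top\theta$. Therefore

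$$P(|\hat\tau-w^\top A|\le r\mid X,w,\hat\tau)\le Q(w^\top\theta;r),\tag{5}$$

where $w$ is held fixed on the right. If $\theta$ has independent fair entries, then conditioning on all but one of them shows that

$$Q(w^\top\theta;r)\le1/2\quad\text{whenever }\max_i|w_i|>2r.\tag{6}$$

### A.1 Proof of Proposition 1

We use the Berry–Esseen theorem and two other standard results.

**Theorem 1** (Kolmogorov–Rogozin; see Petrov, 1995, Ch. 2). *There is an absolute constant $C_0$ such that, for independent $Z_j$ and $0<s\le r$,*

$$Q\Big(\sum_jZ_j;r\Big)\le C_0\,\frac rs\Big(\sum_j\big(1-Q(Z_j;s)\big)\Big)^{-1/2}.$$

**Theorem 2** (Hall and Heyde, 1980, Cor. 3.1). *Suppose that the entries of a martingale difference array are bounded by constants tending to zero, and that the sums of their conditional variances converge in probability to a constant $\sigma^2$. Then the row sums converge in law to $N(0,\sigma^2)$.*

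Lemma 1 bounds the error of the sequential comparison in terms of $V_N$. Lemma 2 converts information into a lower bound on $V_N$.

**Lemma 1.** *For $v\ge1$ and $t>0$, the probability that (2) is undefined or has $|w^\top\theta|>t/\sqrt v$ is at most $P(V_N<v)+16/v+4/t^2$.*

*Proof.* The event $\{i\le T\}=\{V_i\le v\}$ is determined by $W_1,\dots,W_{i-1}$. Hence

$$M_1-V_T=\sum_{i\le T}(1-p_i)(W_i-p_i),\qquad M_0-V_T=-\sum_{i\le T}p_i(W_i-p_i)\tag{7}$$

are martingale sums, and their second moments add to at most $v$. If $V_N\ge v$, then $V_T\ge v-1/4\ge3v/4$. By Markov's inequality, $\min(M_0,M_1)\ge v/2$ except with probability at most $P(V_N<v)+16/v$.

For $b\in\{0,1\}$, let $R_b=\sum_{i\le T:\,\theta_i=b}(W_i-p_i)$, so that $E(R_0^2+R_1^2)\le v$. Let $\mu_0\in[0,1]$ be the $|w|$-weighted mean of $\theta$ over the unexposed units. Then

$$w^\top\theta=\frac1{M_1}\sum_{i\le T}(W_i-p_i)(\theta_i-\mu_0)=\frac{(1-\mu_0)R_1-\mu_0R_0}{M_1}.$$

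The numerator has magnitude at most $\max(|R_0|,|R_1|)$. This exceeds $t\sqrt v/2$ with probability at most $4/t^2$. ∎

**Lemma 2.** *Under the hypotheses of Proposition 1, $P(V_N\le(1-\epsilon)n)\to0$ for every $\epsilon\in(0,1)$.*

*Proof.* Let $h(q)$ be the entropy of a Bernoulli variable with variance $q\in[0,1/4]$. With $x=\sqrt{1-4q}$, differentiation gives $h'(q)=2\operatorname{artanh}(x)/x$. Thus $h$ is increasing and concave.

The ratio $qh'(q)/h(q)$ is continuous and positive on $(0,1/4]$, and tends to 1 at zero. It is therefore at least some absolute $c_1>0$. By concavity,

$$h((1-\epsilon)q)\le(1-c_1\epsilon)h(q).$$

Put $H_*=Nh(n/N)$. Stirling's formula gives $H_*\sim\log\binom N{N_1}$. Since $h(q)\ge q\log(1/q)$, we also have $H_*\ge n\log(N/n)$.

Let $L_i=-W_i\log p_i-(1-W_i)\log(1-p_i)$, so that $H=\sum_iL_i$. Given the past, $L_i$ has mean $h(q_i)$ and variance

$$q_i\log^2\frac{1-p_i}{p_i}\le\chi(q_i),\qquad \chi(q)=q\log^2(e^2/q).$$

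The function $\chi$ is increasing and concave on $[0,1]$, with $\chi(0)=0$.

Define $T$ using $v=(1-\epsilon)n$. Jensen's inequality and $n/N\le1/4$ give

$$\sum_{i\le T}h(q_i)\le Nh(v/N)\le(1-c_1\epsilon)H_*,\qquad \sum_{i\le T}\chi(q_i)\le N\chi(n/N)\le\frac{9H_*^2}{n}.$$

If $V_N\le v$, then $T=N$. Applying Chebyshev's inequality to the martingale sum $\sum_{i\le T}(L_i-h(q_i))$ therefore yields

$$P\big(V_N\le v,\ H\ge(1-c_1\epsilon/2)H_*\big)\le\frac{36}{c_1^2\epsilon^2n}.$$

The right side tends to zero because $n\ge N_1/2$. Condition (3) completes the proof. ∎

*Proof of Proposition 1(a).* Apply Lemmas 1 and 2 with $v=n/2$ and $t=2/\sqrt\alpha$. ∎

*Proof of Proposition 1(b).* By Lemma 2, we can choose $v\sim n$ with $P(V_N\ge v)\to1$. Note that $m\to\infty$ and $m\log N=o(v)$. The error does not depend on $f$, so it suffices to treat an arbitrary sequence of vectors $\theta$. Primes denote quantities computed after the pilot draw. Let

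$$\mu=\frac1m\sum_{j=1}^m\theta_{I_j}.$$

**1. The pilot changes the variances little.** By the chain rule for mutual information,

$$E\sum_i\mathrm{KL}\big(\mathrm{Ber}(p_i')\,\|\,\mathrm{Ber}(p_i)\big)$$

is the mutual information between $W$ and $I$. It is at most $m\log N$.

Each divergence is at least $(\sqrt{p_i'}-\sqrt{p_i})^2+(\sqrt{1-p_i'}-\sqrt{1-p_i})^2$, and hence at least $\frac12(\sqrt{q_i'}-\sqrt{q_i})^2$. It follows that $\sum_i(\sqrt{q_i'}-\sqrt{q_i})^2=o_P(v)$. The triangle inequality gives

$$\max_{S\subseteq\{1,\dots,N\}}\left|\Big(\sum_{i\in S}q_i'\Big)^{1/2}-\Big(\sum_{i\in S}q_i\Big)^{1/2}\right|=o_P(\sqrt v).\tag{8}$$

**2. The pilot fixes the weighted mean of $\theta$.** We have $V_T=v+o_P(v)$, so (8) gives $V_N'\ge V_T'=v+o_P(v)$. Since $\min(V_N',v-1/4)\le V'_{T'}\le v$, we get $V'_{T'}=v+o_P(v)$. Using (8) again, $V_{T'}=v+o_P(v)$. Therefore

$$\sum_{i\le T'}q_i'\theta_i=\sum_{i\le T'}q_i\theta_i+o_P(v)=\sum_{i\le T}q_i\theta_i+o_P(v)=v\mu+o_P(v).\tag{9}$$

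The first equality uses (8), and the second uses $|V_{T'}-V_T|=o_P(v)$. For the third, given $W$ with $V_T>0$, the variable $\mu$ has mean $\sum_{i\le T}q_i\theta_i/V_T$ and variance at most $1/(4m)$.

**3. The error is close to a martingale.** Use the filtration generated by $(I,W_1,\dots,W_i)$, in which $\mu$ is measurable at time zero. Let

$$S_1=\sum_{i\le T'}W_i(1-p_i')(\theta_i-\mu),\qquad S_0=\sum_{i\le T'}(1-W_i)p_i'(\theta_i-\mu).$$

By (7), $M_0'$ and $M_1'$ both equal $V'_{T'}+O_P(\sqrt v)$. This proves the bound on $\max_i|w_i|$.

In the same way, $S_0=\sum_{i\le T'}q_i'(\theta_i-\mu)+O_P(\sqrt v)$, which is $o_P(v)$ by (9). The difference

$$S=S_1-S_0=\sum_{i\le T'}(W_i-p_i')(\theta_i-\mu)$$

is a martingale sum with increments bounded by one, and $ES^2\le v$. Since the weights sum to zero,

$$w^\top\theta=\frac{S}{M_1'}+\frac{S_0(M_0'-M_1')}{M_0'M_1'}=\frac Sv+o_P(v^{-1/2}).\tag{10}$$

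**Putting it together.** By (9), the conditional variances of the increments of $S/\sqrt v$ add to

$$\frac1v\sum_{i\le T'}q_i'(\theta_i-\mu)^2=\mu(1-\mu)+R,$$

where $R$ is bounded and $o_P(1)$. Hence $E|R|\to0$. Outside a set of pilot values of vanishing probability, $E(|R|\mid I)\le(E|R|)^{1/2}$.

Take any sequence of the remaining pilot values, and any subsequence along which $\mu(1-\mu)$ has a limit $\sigma^2\le1/4$. By Theorem 2, the conditional law of $S/\sqrt v$ converges to $N(0,\sigma^2)$. It follows that

$$\limsup P(|S|>x\sqrt v)\le2(1-\Phi(2x))\quad\text{for every }x>0.$$

Combining this with (10) and $v\sim n$, and letting $x$ increase to $z_{1-\alpha}/2$, proves the claim. ∎

*Proof of Proposition 1(c).* Give $\theta$ independent fair entries. Let $\sigma^2=N/(4N_1N_0)$, which tends to zero, and let $r=z\sigma$ for a fixed $z\in(0,z_{1-\alpha})$. Given a comparison $w$, call an entry large if its magnitude exceeds $\sigma^{5/4}$. There are three cases.

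1. If some $|w_i|>2r$, then $Q(w^\top\theta;r)\le1/2$ by (6).
2. If at least $\sigma^{-3/4}$ entries are large, Theorem 1 with $s=\sigma^{5/4}/2$ gives $Q(w^\top\theta;r)=O(\sigma^{1/8})$.
3. Otherwise the large entries have total magnitude $O(\sigma^{1/4})$. By Cauchy–Schwarz within each arm, the other entries contribute variance at least $(1-o(1))\frac14(1/N_1+1/N_0)=(1-o(1))\sigma^2$. The Berry–Esseen error for their sum is $O(\sigma^{1/4})$. Hence $Q(w^\top\theta;r)\le2\Phi(z)-1+o(1)$.

These bounds are uniform in $w$, and $\max(1/2,\,2\Phi(z)-1)<1-2\alpha$. By (5), $r_\alpha\ge z\sigma$ for large $N$. ∎

### A.2 Proof of Proposition 2

We use Grothendieck's theorem in the form given by Pietsch domination, with the bound $K_G<2$ on its constant.

**Theorem 3** (see Diestel et al., 1995, Chs. 1–2). *For any vectors $u_1,\dots,u_N$ in the unit ball of a real Hilbert space, there is a symmetric random vector $\xi\in\{-1,1\}^N$ with $E|w^\top\xi|\ge\frac12\|\sum_iw_iu_i\|$ for all $w\in\mathbb R^N$.*

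A large mean error could be caused by rare events, which would not prevent a short interval. Lemma 3 strengthens Theorem 3 to a statement about probabilities. Its first step is Maurey's iteration.

**Lemma 3.** *There is an absolute $c>0$ with the following property. For every embedding $u$, there is a random $\theta\in\{0,1\}^N$ such that*

$$Q\Big(w^\top\theta;\ c\,\Big\|\sum_iw_iu_i\Big\|\Big)\le\frac34\quad\text{whenever }\sum_iw_iu_i\ne0.$$

*Proof.* Obtain $\xi^{(1)}$ by applying Theorem 3 to $u$. Obtain the law of $\xi^{(j+1)}$ by applying it to the entries of $\xi^{(j)}$, viewed as unit vectors in $L^2$. Take these random vectors to be independent, and let

$$\zeta=\sum_{j\ge1}2^{-j}\xi^{(j)}\in[-1,1]^N.$$

Fix $w$. Put $a_0=\|\sum_iw_iu_i\|>0$ and $a_j=\|w^\top\xi^{(j)}\|_{L^2}$. The $a_j$ are bounded by $\|w\|_1$, so there is a first $j\ge1$ with $a_j\le2a_{j-1}$. For this $j$,

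$$a_{j-1}\ge2^{j-1}a_0,\qquad E|w^\top\xi^{(j)}|\ge a_{j-1}/2\ge a_j/4.$$

The Paley–Zygmund inequality gives $P(|2^{-j}w^\top\xi^{(j)}|\ge a_0/8)\ge1/64$. By symmetry each tail has probability at least $1/128$, and an interval of length $a_0/5$ misses one of them. Independence then gives

$$Q(w^\top\zeta;a_0/10)\le127/128.$$

Let $\bar\zeta$ be the average of $k$ independent copies of $\zeta$. By Theorem 1, there is an absolute $k$ for which $Q(w^\top\bar\zeta;a_0/(10k))\le1/4$. Put $s=a_0/(40k)$.

We now define two priors, neither depending on $w$.

1. Given $\bar\zeta$, let $\theta'$ have independent Bernoulli entries with means $(1+\bar\zeta_i)/2$. Then $w^\top\theta'$ is the sum of a constant, $w^\top\bar\zeta/2$, and a remainder with second moment at most $\|w\|_2^2/4$. If $\|w\|_2\le s$, Chebyshev's inequality gives
$$Q(w^\top\theta';s)\le Q(w^\top\bar\zeta/2;2s)+1/4\le1/2.$$
2. Let $\theta''$ have independent fair entries. For a small absolute $c_0\le1$, we have $Q(w^\top\theta'';c_0\|w\|_2)\le1/2$. Indeed, either (6) applies, or all $|w_i|\le2c_0\|w\|_2$ and Berry–Esseen bounds this quantity by $O(c_0)$. So if $\|w\|_2>s$, then $Q(w^\top\theta'';c_0s)\le1/2$.

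The equal mixture of the two priors proves the lemma, with $c=c_0/(40k)$. ∎

*Proof of Proposition 2.* For the lower bound, suppose that $P(D_u\ge\gamma)>8\alpha$ for some $u$ and $\gamma>0$. Draw $\theta$ from the prior of Lemma 3. By (5), given any assignment with $D_u\ge\gamma$, every procedure errs by more than $c\gamma$ with probability at least $1/4$. Its miss probability exceeds $2\alpha$ on average over the prior, and hence for some $\theta$. Thus $r_\alpha\ge c\gamma$.

For the upper bound, let $\gamma>\Gamma(\alpha)$ and $r=\gamma/(2\sqrt\alpha)$. For any prior $\Pi$ on $\{0,1\}^N$, the functions $u_i=2\theta_i-1$ form an embedding in $L^2(\Pi)$. Because the weights sum to zero,

$$\Big\|\sum_iw_iu_i\Big\|^2=4E_\Pi(w^\top\theta)^2.$$

With probability at least $1-\alpha$ we have $D_u<\gamma$. On this event, choose $w\in\mathcal C(X)$ with $E_\Pi(w^\top\theta)^2<\gamma^2/4$. Markov's inequality gives $P_\Pi(|w^\top\theta|>r)\le\alpha$. So for every prior, some deterministic rule $X\mapsto w$ has miss probability at most $2\alpha$.

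A deterministic rule matters only through the set of pairs $(X,\theta)$ on which it misses, and there are finitely many such sets. Von Neumann's minimax theorem therefore gives a mixture of rules whose miss probability is at most $2\alpha$ for every $\theta$. Hence $r_\alpha\le r$.

Finally, $\Gamma(\delta)\to0$ for all $\delta>0$ if and only if $\sup_uP(D_u\ge\gamma)\to0$ for all $\gamma>0$. This gives the last statement. ∎

### A.3 Proof of Proposition 3

For the lower bound, take $u_i=G_i/\sqrt d$, and let $x$ attain the minimum defining $\kappa$. Exposed units have $G_i^\top x\ge z_{\min}$, and unexposed units have $G_i^\top x\le z_{\min}-1$. Every comparison therefore has $\sum_iw_iG_i^\top x\ge1$. Since $\|x\|=\sqrt\kappa$, we get $D_u\ge(d\kappa)^{-1/2}$. Now apply Proposition 2.

For the upper bound we reveal treatments in rounds, as in the standard argument that bounds decision tree depth by certificate size. Let $k$ be the largest integer with $d^2k<\kappa_\alpha$. Call a unit *open* if the treatments revealed so far do not determine its exposure.

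In each round, use a fixed greedy rule to select a maximal family of open units whose sets of unrevealed friends are disjoint. If the family has at least $k$ members, stop. Otherwise reveal the treatments of all their friends, of which there are fewer than $dk$.

By maximality, each unsuccessful round reveals a new friend of every open unit. After $d$ such rounds no unit is open. Setting all unrevealed treatments to zero then leaves $W$ unchanged, so $\kappa\le d^2k<\kappa_\alpha$. This has probability at most $\alpha$.

If the search stops, condition on its history. The unrevealed treatments remain independent Bernoulli$(\rho)$. The selected units therefore have independent exposures, each with variance at least $b=(\rho(1-\rho))^d$.

Apply Lemma 1 to these units under the conditional law, with $v=bk$ and $t=\sqrt{8/\alpha}$. Once $bk\ge32/\alpha$, the total miss probability is at most

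$$\alpha+\frac{16}{bk}+\frac\alpha2\le2\alpha.$$

Thus $r_\alpha\le\sqrt{8/(\alpha bk)}$. Since $k\ge\kappa_\alpha/d^2-1$, the result follows. ∎

### A.4 Proof of Proposition 4

The conjugate of a $2\pi$-periodic step function $F$ is given, away from its jumps, by the improper integral

$$\tilde F(t)=\frac1\pi\int_0^\infty\frac{F(t-x)-F(t+x)}x\,dx.$$

For the indicator of an arc $(a,b)$, it equals

$$\frac1\pi\log\left|\frac{\sin((t-a)/2)}{\sin((t-b)/2)}\right|.\tag{11}$$

**Theorem 4** (Stein and Weiss, 1959). *Let $F$ be the indicator of a finite union of arcs of total length $\beta$, and let $t$ be uniform on the circle. Then for $y>0$,*

$$P(\pi|\tilde F(t)|>y)=\frac2\pi\arctan\frac{\sin(\beta/2)}{\sinh y}.$$

*Proof of Proposition 4(a).* The variable $t=2\arctan e^B$ is uniform on $(0,\pi)$. Put $s_j=2\arctan e^{a_j}$, with $s_0=0$ and $s_N=\pi$. The addition formula for the sine gives

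$$\lambda_j=\log\left|\frac{\sin((t+s_j)/2)}{\sin((t-s_j)/2)}\right|,\qquad0\le j\le N.$$

Let $F(s)=\theta_i$ for $s_{i-1}<|s|<s_i$. By (11),

$$\lambda_J\,w^\top\theta=\sum_i(\lambda_i-\lambda_{i-1})\theta_i=\pi\tilde F(t).$$

Since $F$ is even, so is $|\tilde F|$, and Theorem 4 applies to $t$ uniform on $(0,\pi)$. Hence

$$P(\lambda_J|w^\top\theta|>y)\le\frac2\pi\arctan\frac1{\sinh y}=\frac4\pi\arctan e^{-y}=P(|B|>y).\tag{12}$$

The right side equals $2\alpha$ at $y=\log\cot(\pi\alpha/2)$, which proves coverage.

Next let $0<x\le1$. If $|a_J-B|>x$, then $K_J$ contains an interval of length $x$ with endpoint $B$. Because $\log g$ is 1-Lipschitz, $xg(B)/e\le1/(N-1)$. Also $\pi g(B)=\sin t$, and $P(\sin t\le s)\le s$ for all $s>0$. Therefore

$$P(|a_J-B|>x)\le\frac{e\pi}{x(N-1)}.$$

Since $\lambda_J\ge\log(2/|a_J-B|)$, taking $x=e^y/N$ gives $P(\lambda_J<\log N-y)\le2e\pi e^{-y}\le18e^{-y}$. ∎

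*Proof of Proposition 4(b).* Every comparison has $|w^\top\theta|\le1$. By (12) and part (a), for any $\epsilon\in(0,1)$ the risk of (4) is at most

$$E\,\ell\big(B/(1-\epsilon)\big)+18N^{-\epsilon}\ell(\log N).$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves the upper bound.

For the lower bound, let $F(x)=\operatorname{sign}(\sin x)$ and use the prior

$$\theta_i=\frac{1+F(\phi+\omega i)}2.$$

Here $\phi$ is uniform on the circle. Independently, $\omega$ has density $1/(L\omega)$ on $[\omega_0,\omega_1]$, where

$$\omega_0=\frac1{N\log N},\qquad \omega_1=\log N,\qquad L=\log\frac{\omega_1}{\omega_0}\sim\log N.$$

Take $f\equiv0$ and condition on $(J,w,\hat\tau)$. Shifting $\phi$ by $\pi$ changes the sign of $w^\top\theta$. Since $\ell$ is even and convex, the conditional risk is at least $E\,\ell(w^\top\theta\log N)$.

The phase $\psi=\phi+\omega(J+1/2)$, reduced to $(-\pi,\pi)$, is uniform and independent of $\omega$. Let

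$$t=|\psi|,\qquad d_i=|i-J-1/2|,\qquad k_t(x)=\frac{F(t-x)-F(t+x)}2.$$

Averaging $F(\phi+\omega i)$ over the sign of $\psi$ gives $k_t(\omega d_i)$ for $i\le J$, and $-k_t(\omega d_i)$ for $i>J$. These signs match those of the weights, so

$$E[w^\top\theta\mid t]=\frac1L\sum_i\frac{|w_i|}2\int_{\omega_0d_i}^{\omega_1d_i}\frac{k_t(x)}x\,dx.$$

The coefficients $|w_i|/2$ sum to one. Every lower limit is at most $1/\log N$, and every upper limit is at least $(\log N)/2$. Thus for each $t\in(0,\pi)$, uniformly in $J$ and $w$,

$$E[w^\top\theta\mid t]\,\log N\ \longrightarrow\ \frac\pi2\tilde F(t)=\log\tan(t/2),$$

where the last equality follows from (11). This limit has the law of $B$.

Apply Jensen's inequality given $t$, take the infimum over $(J,w)$ for each $t$, and apply Fatou's lemma. The limiting risk of every sequence of procedures is then at least $E\,\ell(B)$. The distribution of $J$ was not used. ∎

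*Proof of Proposition 4(c).* The upper bound follows from part (a), applied with $\alpha/2$ in place of $\alpha$ and with $y=(\log N)/2$.

For the lower bound, let $k=\lceil\log_2N\rceil+1$. Assign orthonormal vectors $e_S$ to the dyadic intervals $S$ of $\{1,\dots,2^{k-1}\}$, and let $u_i=k^{-1/2}\sum_{S\ni i}e_S$.

The set $\{1,\dots,J\}$ is a disjoint union of at most $k$ dyadic intervals. The sum $x$ of their vectors has $\|x\|\le\sqrt k$ and $\langle x,u_i\rangle=W_i/\sqrt k$. Every comparison therefore satisfies $\langle x,\sum_iw_iu_i\rangle=1/\sqrt k$, so $D_u\ge1/k$ for every $J$. Proposition 2 gives $r_\alpha\ge c/k$. ∎
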